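# One Missing Channel Can Cost Exponential Width: A Rank Hierarchy for Low-Rank Random Feature Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank networks with frozen random features are universal approximators at every rank. This work shows that their efficiency can nevertheless change exponentially between any two adjacent ranks. For Gaussian inputs in dimension $d$ and each fixed $r$, an explicit target is given on which rank $r+1$ succeeds with polynomial width, while rank $r$ needs width $e^{\Omega(d)}$ to explain more than two percent of the variance. The lower bound holds for tanh, sigmoid and softplus features with Gaussian directions and bounded biases. It allows unbounded weights and any measurable map after the first bottleneck. The construction uses two trained layers and a polynomial range of second-layer biases.

More generally, for a fixed trigonometric profile at large frequency $\lambda\le d$, the loss at rank $r$ has a plateau at the error of the best $r$-dimensional linear projection. For $\lambda\le d^{1/3}$, going below the plateau takes width $d^{\Theta(\lambda)}$. The same law holds in the mean-field limit, where ReLU and Leaky ReLU are also covered and a weight norm replaces the width. For mean-field tanh networks of fixed dimension and depth, gradient flow from any initialization of polynomial norm needs time $e^{\Omega(\lambda)}$ to go below the plateau.

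**Keywords** low-rank neural networks, random features, lower bounds, mean-field theory, oscillatory functions

## 1 Introduction

A low-rank random feature (RF-LR) network alternates wide layers of frozen random neurons with trained projections onto $r$ channels [1, 2]. Aiad, Yang and Zhang [1] study these networks in the mean-field limit. They observe that universal approximation survives the rank constraint, state that convergent training reaches a global minimizer, and give a dimension-free finite-width error bound on bounded time intervals. None of these statements asks for a minimum rank. Their experiments show high accuracy on oscillatory targets of one variable.

One may hope to strengthen these results to a guarantee of small loss at polynomial width and time. This leads to the question studied here: *can width, depth or training make up for a missing channel at polynomial cost?* The first layer is nonlinear, so a single channel could in principle compute the entire target. Even so, the answer is no.

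**Theorem 1.1 ((informal) Exponential separation of adjacent ranks).** *Fix $r\ge1$. For large $d$ there is an explicit bounded, $O(d)$-Lipschitz target of variance $1+o(1)$ on Gaussian inputs in $\mathbb R^d$ with the following property. For tanh networks with the frozen features of Section 2, with probability at least $0.98$:*

- *every rank-$r$ network of first-layer width at most $e^{cd}$ has squared loss at least $0.98$, whatever its depth and weights;*
- *some rank-$(r+1)$ network with two trained layers and width $d^{O(1)}$ has squared loss at most $0.01$.*

The precise results are the following.

- **An exact plateau** (Theorems 2.1 and 2.3). On high-frequency trigonometric targets, $r$ channels built from tanh, sigmoid or softplus features do no better than $r$ linear projections until the width becomes very large. Table 1 gives the thresholds.
- **The mean-field limit** (Theorem 2.2). At infinite width the same thresholds apply to a weight norm, also for ReLU and Leaky ReLU.
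- **Training** (Theorem 3.1). For mean-field tanh networks in fixed dimension, gradient flow can reach the plateau in polynomial time, but needs exponential time to leave it. From i.i.d. initialization, every rank is subject to the plateau of rank one.

*Table 1: Width needed at fixed rank $r$ and large frequency $\lambda$, in the setting of Theorems 2.1 and 2.3. The plateau $\mathcal E_r$ is defined in (2).*

| Loss sought | Range | Width |
|---|---|---|
| $\mathcal E_r+\varepsilon$ | $\lambda\le d$ | $d^{O(1)}$ |
| any constant in $(0,\mathcal E_r)$ | $\lambda\le d$ | at least $(ed/\lambda)^{c\lambda}$ |
| any constant in $(0,\mathcal E_r)$ | $\lambda\le d^{1/3}$ | $d^{\Theta(\lambda)}$ |

Section 2 states the approximation results and Section 3 treats training. Section 4 concludes. Complete proofs are in the appendices.

### 1.1 Related work

**Lower Bounds for Random Features.** Yehudai and Shamir [3] showed that approximating one ReLU neuron can require exponentially many random features or exponentially large weights. Kamath, Montasser and Srebro [4] removed the condition on the weights. Ghorbani et al. [5] identified random features of polynomial width with polynomial regression. Hsu et al. [6] obtained width bounds for Lipschitz targets, including explicit sinusoids.

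These are the closest earlier results. They concern predictors in the linear span of the features. A nonlinear map applied to even one channel leaves that span and can create arbitrarily high frequencies. Such maps provably help for targets that are functions of a low-degree polynomial [7], and He et al. [8] give an example of their benefit in partially frozen networks. Theorem 2.1 allows any such map on any fixed number of channels.

**Low Rank and Bottlenecks.** Chen et al. [9] study the failure of universality when a low-rank *linear* map acts on the input. RF-LR networks do not have that obstruction. Zweig and Bruna [10] prove a depth-independent bottleneck lower bound for symmetric networks, with complex inputs and a holomorphic decoder. Safran [11] separates all adjacent *depths* of ReLU networks. We know of no earlier exponential separation of all adjacent ranks for RF-LR networks.

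**Sources of the Techniques.** Our integration by parts is a quantitative form of the localization principle of Tartar and Gérard [12, 13]. Bigoni et al. [14] compare target gradients with the Jacobian of a nonlinear feature map to obtain upper bounds. The combination of Jensen's formula with integral geometry follows Donnelly and Fefferman [15]. Fefferman [16] used the poles of tanh to isolate individual neurons. Converting norm bounds into training-time bounds follows Wojtowytsch and E [17]. Nguyen and Pham [18] found a degeneracy of i.i.d. initialization in full-rank networks.

## 2 Main Results and Proof Ideas

### 2.1 Low-Rank Random Feature Architecture

As in [1], set $h^{(0)}(x)=x\in\mathbb R^d$ and

$$h^{(\ell)}(x)=\frac1{n_\ell}\sum_{j=1}^{n_\ell}w_j^{(\ell)}\varphi\big(a_j^{(\ell)}\cdot h^{(\ell-1)}(x)+b_j^{(\ell)}\big)+c_\ell,\qquad \ell=1,\dots,L.\tag{1}$$

The pairs $(a_j^{(\ell)},b_j^{(\ell)})$ are independent and frozen. The weights $w_j^{(\ell)}$ and $c_\ell$ are trained. The output $h^{(L)}$ is scalar, and the intermediate $h^{(\ell)}$ take values in $\mathbb R^r$. We call $r$ the rank. We write the network as $G\circ f$, with *encoder* $f=h^{(1)}$ and *decoder* $G$.

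### 2.2 Mean-Field Forward Equations

In the mean-field limit, each layer has a probability space of neurons carrying $(a,b)$ and a square-integrable weight $w_\ell$. The average in (1) becomes an expectation, so that

$$f(x)=\mathbb E[w_1\varphi(a\cdot x+b)]+c_1 .$$

With $\|w_1\|^2=\mathbb E|w_1|^2$, the *size* of a mean-field network is

$$M=\|w_1\|\operatorname{Lip}(G).$$

### 2.3 Assumptions

**Data and targets.** The input is $X\sim N(0,I_d)$. Fix a real trigonometric polynomial

$$\psi(v)=\sum_{\zeta\in\Xi}\hat\psi_\zeta\,e^{\mathrm i\zeta\cdot v},\qquad v\in\mathbb R^s,$$

where $\Xi=-\Xi$ is finite and $2\le s\le d$. Write $u=(x_1,\dots,x_s)$. The target and the loss are

$$y_\lambda(x)=\psi(\lambda u),\qquad \mathscr L(F)=\mathbb E\big(F(X)-y_\lambda(X)\big)^2.$$

The *plateau* is the least spectral energy outside a linear subspace of dimension at most $r$:

$$\mathcal E_r=\min_{\dim V\le r}\ \sum_{\zeta\in\Xi\setminus V}|\hat\psi_\zeta|^2.\tag{2}$$

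**Activations and features.** The activation is either *analytic* (tanh, sigmoid or softplus) or *piecewise linear* ($\max(t,\alpha t)$ with $0\le\alpha<1$). All of these are 1-Lipschitz. In this section the first layer has $a\sim N(0,I_d/d)$ and an independent bias $b\sim U[-1,1]$.

Positive constants $c,C,\lambda_0$ may depend on $\psi$, $r$ and $\varphi$, and on $\varepsilon$ where it appears. In this section they do not depend on $d$, $\lambda$, the widths or the depth.

### 2.4 Lower bounds

Define

$$\Delta(N)=\frac{\log N}{\log(d/\log N)}.$$

For fixed $k$, $\Delta(d^k)\to k$ as $d\to\infty$.

**Theorem 2.1 (Finite width, arbitrary weights and decoder).** *Let $\varphi$ be tanh, sigmoid or softplus. Let $n_1\le N$, where $d\le N\le e^{cd}$. With probability at least $1-1/N$ over the first-layer features, the bound*

$$\mathscr L(G\circ f)\ \ge\ \mathcal E_r-C\,\frac{\Delta(N)}{\lambda}\tag{3}$$

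*holds simultaneously for all $\lambda>0$, all encoder weights and all measurable $G:\mathbb R^r\to\mathbb R$.*

**High-level proof idea.** The network is constant along the level sets of $f$. If their tangent spaces turn slowly, then near each point the network can correlate only with frequencies close to one $r$-dimensional subspace. This leaves an error of $\mathcal E_r$.

The turning is controlled by the number of zeros of combinations of minors of the Jacobian. Each such combination is a multilinear polynomial in the functions $\varphi'(a_j\cdot x+b_j)$. We take its largest coefficient and move to a complex point where exactly the corresponding neurons have poles. Near-orthogonality keeps all other neurons regular there, so this term cannot cancel. Jensen's formula then gives $O(\Delta(N))$ zeros per unit segment on average, whatever the weights.

**Theorem 2.2 (Mean-field limit).** *Let $\varphi$ be any of the activations in Section 2.3. If $d\le N\le e^{cd}$ and $0<\lambda\le d$, then (3) holds for every mean-field network of rank $r$ and size $M\le N$.*

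Here the encoder is close to a polynomial of degree $O(\Delta(N))$, and the degree supplies the zero count.

### 2.5 Matching constructions

**Theorem 2.3 (The plateau and its length are sharp).** *Let $L=2$, with second-layer features uniform on $[-1,1]^r\times[-B,B]$. Take $B=1$ for piecewise linear activations and $B=\lambda^3$ for analytic ones. Fix $\varepsilon>0$.*

*(a) If $\lambda_0\le\lambda\le d$ and $n_1,n_2\ge d^C$, then with probability at least $1-\varepsilon$ some weights give loss at most $\mathcal E_r+\varepsilon$.*

*(b) If $\lambda_0\le\lambda\le d^{1/3}$ and $n_1,n_2\ge d^{C\lambda}$, then with probability at least $1-\varepsilon$ some weights give loss at most $\varepsilon$. This holds even for $r=1$.*

*Mean-field networks attain the same losses with sizes at most $d^C$ and $d^{C\lambda}$, respectively.*

**Corollary 2.4 (Cost of leaving the plateau).** *Fix $\varepsilon>0$. Let $\lambda_0\le\lambda\le d$ and $N=(ed/\lambda)^{c\lambda}$. Then Theorems 2.1 and 2.2 apply to this $N$ and give loss at least $\mathcal E_r-\varepsilon$.*

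*Proof.* Put $t=d/\lambda\ge1$. Since $\log(et)\le t$, we have $N\le e^{cd}$. Since $\log d\le(1+\log\lambda)\log(et)$, we have $N\ge d$ for large $\lambda$. For $c\le1/4$, the inequality $\log(et)\le2\sqrt t$ gives $d/\log N\ge\sqrt{et}$. Hence $\Delta(N)\le2c\lambda$, and it remains to take $c$ small. ∎

*Proof of Theorem 1.1.* Take $s=r+1$, $m=100r$, $\lambda=d$ and

$$\psi(v)=\sqrt{2/m}\,\sum_{j=1}^m\cos\big(v_1+jv_2+\dots+j^rv_{r+1}\big).$$

Any $r+1$ of these $m$ directions are linearly independent, by the Vandermonde determinant. Hence $\mathcal E_r=1-r/m=0.99$ and $\mathcal E_{r+1}=0$. With $\varepsilon=0.01$, apply Corollary 2.4 at rank $r$ and Theorem 2.3(a) at rank $r+1$. ∎

*Remark 2.1 (Bounded inputs).* The lower bounds persist for bounded inputs, which [1] assumes. Clipping the decoder to the range of the target cannot increase the loss. For a clipped decoder, conditioning $X$ on $|X|\le2\sqrt d$ changes the loss by at most $Ce^{-cd}$.

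## 3 Feature Learning

Let $\psi(v)=\sqrt2\sum_i\beta_i\cos v_i$ with $\beta_1\ge\dots\ge\beta_s>0$. Then $\mathcal E_r=\sum_{i>r}\beta_i^2$, so each channel accounts for one direction of oscillation. This law also governs training, already in dimension two.

In this section $d=s$ and $L\ge2$ are fixed, and $\varphi=\tanh$. All frozen directions have independent $U[-1,1]$ entries. The biases are independent of the directions. They are $U[-1,1]$ in the first layer and $U[-B,B]$ in later layers, for any $B>0$.

Give $W=(w_\ell,c_\ell)_{\ell\le L}$ the Hilbert norm $\|W\|^2=\sum_\ell(\|w_\ell\|^2+|c_\ell|^2)$. Mean-field training at unit learning rates is the flow $\dot W=-\nabla\mathscr L(W)$.

**Theorem 3.1 (Exponentially long plateaus).** *Fix $\varepsilon,\nu>0$. The following hold for $\lambda\ge\lambda_0$, with constants that may also depend on $L$ and $\nu$.*

*(a) If $\|W(0)\|\le\lambda^\nu$, then $\mathscr L(W(t))\ge\mathcal E_r-\varepsilon$ for all $t\le e^{c\lambda}$.*

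*(b) Suppose in addition that $c_1(0)=0$, and that in each layer the initial weight entries are i.i.d. and independent of the frozen features. Then $\mathscr L(W(t))\ge\mathcal E_1-\varepsilon$ for all $t\le e^{c\lambda}$, at every fixed rank $r$.*

*(c) Let $L=2$ and $B=\lambda^{3r+8}$. Some initialization with $\|W(0)\|\le\lambda^C$ gives $\mathscr L(W(t))\le\mathcal E_r+\varepsilon$ for all $t\ge\lambda^{6r+8}$. If $r\ge d$, it depends on the target only through $\lambda$ and $\max_{\zeta\in\Xi}|\zeta|$.*

For example, take $\cos\lambda x_1+\cos\lambda x_2$ in the setting of (c). A suitably initialized rank-two network learns it in polynomial time. Rank one keeps loss at least $1/2-\varepsilon$ for exponential time, and so does any fixed rank from i.i.d. initialization. Part (b) relies on an exact symmetry of the mean-field limit and makes no claim at finite width.

## 4 Conclusion

For the Gaussian models considered here, the universality of RF-LR networks cannot be strengthened to a polynomial guarantee at any fixed rank. A high-frequency trigonometric target can be approximated efficiently to arbitrary fixed accuracy exactly when the rank is at least the dimension spanned by its frequencies. The one-dimensional targets of [1] always meet this condition.

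Three cases remain open: finite-width lower bounds for piecewise linear activations, ranks growing with $d$, and the sharpness of Corollary 2.4 for $d^{1/3}<\lambda\le d$.

## A Appendix Overview and Notation

Appendix B reduces the lower bounds to counting zeros. Appendices C, D, E and F prove Theorems 2.1, 2.2, 2.3 and 3.1, respectively. No theorem of [1] is used.

Let $A=\sum_\zeta|\hat\psi_\zeta|$, so that $|y_\lambda|\le A$. Clipping $G$ to $[-A,A]$ increases neither the loss nor $\operatorname{Lip}(G)$. We therefore assume $|G|\le A$ in all lower bounds. For predictors bounded by $A$,

$$|\mathscr L(F)-\mathscr L(F')|\le4A\,\mathbb E|F(X)-F'(X)|.\tag{4}$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and is supported in $(-1,1)$.

## B From Zero Counts to the Plateau

Let $f:\mathbb R^d\to\mathbb R^r$ be real analytic. Let $J=D_uf$ be its $r\times s$ Jacobian in the first $s$ variables, and assume $\mathbb E\|J(X)\|<\infty$.

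For $k\ge1$, call $f$ **$k$-tame** if

$$\mathbb E\,\#\{t\in[-1,1]:D(X+te_i)=0\}\le k\tag{5}$$

for every $i\le s$, every $q\ge1$, and every real linear combination $D\not\equiv0$ of the $q\times q$ minors of $J$.

A nonzero analytic function is nonzero almost everywhere. In particular, a polynomial map of degree at most $k$ is $rk$-tame.

**Lemma B.1 (Turning of level sets).** *Let $f$ be $k$-tame, and let $\Pi(x)$ be the orthogonal projection of $\mathbb R^s$ onto $\ker J(x)$. For each $i\le s$, on almost every line parallel to $e_i$, $\Pi$ agrees off a discrete set with an analytic function. Moreover, $\mathbb E\|\partial_i\Pi(X)\|\le Ck$.*

*Proof.* Let $q$ be the maximal rank of $J$. If $q=0$, then $\Pi$ is constant. Otherwise choose $q$ rows that are independent at some point, and let $\omega=(\omega_I)_{|I|=q}$ be the vector of their $q\times q$ minors. The set $\{\omega\ne0\}$ has full measure, and on it these rows span the row space.

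On this set, the entries of $\mathrm{Id}-\Pi$ are fixed quadratic forms in the unit $q$-vector $\bar\omega=\omega/|\omega|$. Explicitly, they are the inner products $\langle\iota_{e_j}\bar\omega,\iota_{e_{j'}}\bar\omega\rangle$ of its contractions. On a line meeting $\{\omega\neq0\}$ they are thus bounded quotients of analytic functions, so they extend analytically.

By Lagrange's identity,

$$\|\partial_i\Pi\|\le C|\partial_i\bar\omega|\le C\sum_{I<I'}\frac{|\omega_I\partial_i\omega_{I'}-\omega_{I'}\partial_i\omega_I|}{|\omega|^2}.$$

A summand vanishes if the functions $\omega_I,\omega_{I'}$ are linearly dependent. Otherwise it is at most $|\partial_i\vartheta|$ almost everywhere, where $\vartheta\in\mathbb R/\pi\mathbb Z$ is the angle of $(\omega_I,\omega_{I'})$. In that case

$$D_\theta=\omega_I\sin\theta-\omega_{I'}\cos\theta\not\equiv0\qquad\text{for every }\theta.$$

The one-dimensional area formula and (5) give

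$$\mathbb E\int_{-1}^1|\partial_i\vartheta(X+te_i)|\,dt\le\int_0^\pi\mathbb E\,\#\{t\in[-1,1]:D_\theta(X+te_i)=0\}\,d\theta\le\pi k.$$

The standard Gaussian mass of $[x-1,x+1]$ is at least the density at $x$. For $|x|\ge1$ this follows from monotonicity. For $|x|\le1$ the mass exceeds $0.47$ and the density is below $0.4$. By Fubini's theorem, the left side is therefore at least $\mathbb E|\partial_i\vartheta(X)|$. Summing over pairs proves the lemma. ∎

**Proposition B.2 (Tame encoders cannot beat the plateau).** *If $f$ is $k$-tame, then $\mathscr L(G\circ f)\ge\mathcal E_r-Ck/\lambda$ for all measurable $G$ and all $\lambda>0$.*

*Proof.* By density in $L^2$ of the law of $f(X)$, we may assume $G\in C_c^\infty$ and $|G|\le A$. Put $F=G\circ f$. Then $\mathbb E|\nabla_uF|<\infty$ and $\Pi\nabla_uF=0$.

We use the Gaussian identity $\mathbb E\,\partial_iH=\mathbb E[X_iH]$. It holds whenever $H$ is bounded, is $C^1$ on almost every line parallel to $e_i$, and has integrable $\partial_iH$. Lemma B.1 ensures these conditions in each use below.

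**Step 1: Locally visible frequencies.** There is $\delta>0$ such that, for every subspace $V$ of dimension at most $r$, the frequencies within distance $\delta$ of $V$ span at most $r$ dimensions. Indeed, for $r+1$ independent frequencies, their maximal distance to $V$ is a positive continuous function on a compact union of Grassmannians. There are only finitely many such sets of frequencies.

Define

$$\theta_\zeta=\chi(|\Pi\zeta|/\delta),\qquad v_\zeta=(1-\theta_\zeta)\frac{\Pi\zeta}{|\Pi\zeta|^2},$$

with $v_\zeta=0$ where $\Pi\zeta=0$. Both are smooth functions of $\Pi$. They are therefore bounded by $C$, and their derivatives in $u$ have $L^1$ norm at most $Ck$.

The quantity $|\Pi\zeta|$ is the distance from $\zeta$ to the row space of $J$. At each point, the frequencies with $\theta_\zeta\neq0$ thus lie in a subspace of dimension at most $r$. Consequently

$$\sum_\zeta|\hat\psi_\zeta|^2(1-\theta_\zeta^2)\ge\mathcal E_r\qquad\text{pointwise.}\tag{6}$$

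**Step 2: The other frequencies do not correlate with $F$.** We have $v_\zeta\cdot\nabla_uF=0$ and $v_\zeta\cdot\zeta=1-\theta_\zeta$. Apply the Gaussian identity to each coordinate of $Fv_\zeta e^{\mathrm i\lambda\zeta\cdot u}$ and sum:

$$\mathrm i\lambda\,\mathbb E\big[F(1-\theta_\zeta)e^{\mathrm i\lambda\zeta\cdot u}\big]=\mathbb E\big[F\,(u\cdot v_\zeta-\operatorname{div}_uv_\zeta)\,e^{\mathrm i\lambda\zeta\cdot u}\big].$$

The right side has modulus at most $Ck$. Set $\tilde y=\sum_\zeta\hat\psi_\zeta\theta_\zeta e^{\mathrm i\lambda\zeta\cdot u}$, which is real because $\theta_{-\zeta}=\theta_\zeta$. Then

$$|\mathbb E[F(y_\lambda-\tilde y)]|\le Ck/\lambda.\tag{7}$$

**Step 3: The missing energy.** Expanding both squares gives

$$\mathbb E[y_\lambda^2-\tilde y^2]=\sum_{\zeta,\zeta'}\hat\psi_\zeta\overline{\hat\psi_{\zeta'}}\;\mathbb E\big[(1-\theta_\zeta\theta_{\zeta'})e^{\mathrm i\lambda(\zeta-\zeta')\cdot u}\big].$$

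If $\zeta\ne\zeta'$, integration by parts in a coordinate where they differ bounds the term by $Ck/\lambda$. The diagonal terms sum to at least $\mathcal E_r$ by (6). The result now follows from (7) and the identity

$$\mathscr L(F)=\mathbb E[y_\lambda^2-\tilde y^2]+\mathbb E(F-\tilde y)^2-2\,\mathbb E[F(y_\lambda-\tilde y)].\qquad∎$$

## C Proof of Theorem 2.1 (Finite Width)

For each analytic activation, $\varphi'(t)$ is a constant multiple of $\Psi(t)$ or of $\Psi(t/2)$. Here $\Psi=\tanh^2-1$ for tanh and sigmoid, and $\Psi=\tanh+1$ for softplus. Let $m\in\{1,2\}$ be the order of its pole at $\mathrm i\pi/2$. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, we have $|\Psi|\le2$ on that strip.

Absorb the possible factor $1/2$ into $(a_j,b_j)$. Call the resulting features **$\eta$-incoherent** if, for all $j\ne j'$ and $i\le s$,

$$\tfrac18\le|a_j|^2\le2,\qquad|b_j|\le1,\qquad|a_j\cdot a_{j'}|\le\eta,\qquad|a_j\cdot e_i|\le\eta.$$

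By the Cauchy–Binet formula, every linear combination of $q\times q$ minors of $J$ has the form

$$D(x)=\sum_{T\subset\{1,\dots,n_1\},\ |T|=q}\gamma_T\prod_{j\in T}\Psi(a_j\cdot x+b_j).\tag{8}$$

Rescaling does not change its zeros, so for $D\not\equiv0$ we may assume $\max_T|\gamma_T|=1$. This is why no bound on the weights is needed.

**Lemma C.1 (Minors are rarely small).** *Suppose that $n_1\le N$, $N\ge2$, and the features are $\eta$-incoherent with $\eta\le1/(64r)$. Let $D$ be as in (8), with $1\le q\le r$ and $\max_T|\gamma_T|=1$. Put $K=(C_0N)^q$ for a large absolute constant $C_0\ge2$. Then*

$$\mathbb E\log\frac K{|D(X)|}\le C\log N.$$

*Proof.* **Step 1: Coordinates adapted to a largest term.** Choose $S$ with $|\gamma_S|=1$. Let $A_S$ be the matrix with rows $a_j$, $j\in S$, and let $\Sigma=A_SA_S^\top$. By Gershgorin's theorem, the eigenvalues of $\Sigma$ lie in $[1/16,3]$.

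Let $X^\perp$ be the projection of $X$ onto $\ker A_S$. It is independent of $Z=A_SX+b_S\sim N(b_S,\Sigma)$. Condition on $X^\perp$ and define

$$x(z)=X^\perp+A_S^\top\Sigma^{-1}(z-b_S),\qquad z\in\mathbb C^S.$$

Then $x(Z)=X$, and $a_j\cdot x(z)+b_j=z_j$ for $j\in S$. Let $\mathcal S$ be the product of the strips $0\le\operatorname{Im}z_j\le\pi$. For $z\in\mathcal S$ and $j\notin S$,

$$|\operatorname{Im}(a_j\cdot x(z))|\le(\sqrt q\,\eta)\cdot16\cdot(\pi\sqrt q)\le\pi/4.$$

Hence every factor in (8) indexed outside $S$ is holomorphic and bounded by $2$ on $\mathcal S$.

**Step 2: Isolating the term at its poles.** Put $Q(z)=(e^{-z^2/2}\cosh z)^m$. Both $Q$ and $Q\Psi$ are entire, and both are bounded on $0\le\operatorname{Im}z\le\pi$. Moreover,

$$0<Q\le1\ \text{ on }\mathbb R,\qquad Q(\mathrm i\pi/2)=0,\qquad|(Q\Psi)(\mathrm i\pi/2)|=e^{m\pi^2/8}\ge1.$$

It follows that

$$H(z)=D(x(z))\prod_{j\in S}Q(z_j)$$

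is holomorphic near $\mathcal S$ and satisfies $|H|\le K$ on $\mathcal S$.

Let $z^*=(\mathrm i\pi/2,\dots,\mathrm i\pi/2)$. Every $T\ne S$ in (8) omits some $j\in S$, so its contribution to $H(z^*)$ vanishes. Therefore $|H(z^*)|\ge1$.

**Step 3: Returning to real inputs.** The harmonic measure of the strip, seen from $\mathrm i\pi/2$, has density $1/(2\pi\cosh v)$ on each boundary line. The function $\log|H|$ is bounded above and subharmonic in each variable. Applying the sub-mean inequality in each variable shows that the integral of $\log(K/|H|)$ against the product of these measures is at most $\log K$.

The integrand is nonnegative, so we may keep only the real face:

$$\int_{\mathbb R^S}\log\frac K{|H(v)|}\ \prod_{j\in S}\frac{dv_j}{2\pi\cosh v_j}\le\log K.$$

The bounds on $b_S$ and $\Sigma$ show that the density of $Z$ is at most $C\prod_j(\cosh v_j)^{-1}$. Also $|D(X)|\ge|H(Z)|$. The conditional expectation of $\log(K/|D(X)|)$ is thus at most $C\log K\le C'\log N$, uniformly in $X^\perp$. ∎

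**Lemma C.2 (Zero count).** *Under the same assumptions on the features, every encoder is $k$-tame with*

$$k=1+\frac{C\log N}{\log(1/(2\eta))}.$$

*Proof.* The encoder is real analytic and has a bounded Jacobian. For $i\le s$, the function $t\mapsto D(X+te_i)$ is holomorphic on the disc $|t|\le1/(2\eta)$. It is bounded there by $(2N)^q\le K$. By Jensen's formula, its number of zeros in $|t|\le1$ is at most

$$\frac{\log(K/|D(X)|)}{\log(1/(2\eta))}.$$

Take expectations and apply Lemma C.1. ∎

*Proof of Theorem 2.1.* Take $\eta=4\sqrt{\log N/d}$. Before rescaling the features, Gaussian tail bounds give

$$\mathbb P\big(\big||a_j|^2-1\big|>\tfrac12\big)\le2e^{-d/32},\qquad\mathbb P(|a_j\cdot e_i|>\eta)\le2N^{-8},$$

$$\mathbb P\big(|a_j\cdot a_{j'}|>\eta,\ |a_j|^2\le2\big)\le2N^{-4}.$$

For small $c$, the condition $2\le d\le N\le e^{cd}$ forces $N$ to be large. A union bound then gives $\eta$-incoherence with probability at least $1-1/N$.

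Small $c$ also ensures that $\eta\le1/(64r)$, that $\log(1/(2\eta))\ge\frac14\log(d/\log N)$, and that $\Delta(N)\ge1$. By Lemma C.2, every encoder is $C\Delta(N)$-tame. Proposition B.2 completes the proof. ∎

## D Proof of Theorem 2.2 (Mean-Field Limit)

Let $H_m$ be the orthonormal Hermite polynomials, and expand

$$\varphi(|a|t+b)=\sum_{m\ge0}\beta_m(|a|,b)H_m(t).$$

The Gaussian Poincaré inequality gives $\sum_{m\ge1}\mathbb E\beta_m^2\le\mathbb E|a|^2=1$.

The direction $\hat a=a/|a|$ is uniform on the sphere and independent of $(|a|,b)$. For $m\ge1$, the degree-$m$ Hermite component of $f$ is $f_m(x)=\mathbb E[w_1\beta_mH_m(\hat a\cdot x)]$. Let primes denote an independent neuron. Using $2|w_1||w_1'||\beta_m\beta_m'|\le|w_1|^2\beta_m'^2+|w_1'|^2\beta_m^2$, we get

$$\mathbb E|f_m(X)|^2=\mathbb E\big[(w_1\cdot w_1')\beta_m\beta_m'(\hat a\cdot\hat a')^m\big]\le\|w_1\|^2\,\mathbb E\beta_m^2\ \mathbb E|\hat a\cdot e_1|^m.$$

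For $m\ge2k$,

$$\mathbb E|\hat a\cdot e_1|^m\le\prod_{j=0}^{k-1}\frac{2j+1}{d+2j}\le(2k/d)^k.$$

The truncation $p$ of $f$ to degrees below $2k$ therefore satisfies $\|f-p\|_{L^2}\le\|w_1\|(2k/d)^{k/2}$.

Take $k=\lceil4\Delta(N)\rceil\le5\Delta(N)$. For small $c$ we have $2k\le\log N$, and hence

$$(2k/d)^{k/2}\le(\log N/d)^{2\Delta(N)}=N^{-2}.$$

The polynomial $p$ is $2rk$-tame. By (4) and Proposition B.2,

$$\mathscr L(G\circ f)\ge\mathscr L(G\circ p)-4AMN^{-2}\ge\mathcal E_r-C\Delta(N)/\lambda-4A/N.$$

Since $N\ge d\ge\lambda$ and $\Delta(N)\ge1$, the last term can be absorbed into the second. ∎

## E Proof of Theorem 2.3 (Constructions)

Set $j_0=1$ for tanh and sigmoid, and $j_0=2$ for the other activations. Then $\varphi^{(j_0)}$ is a finite, even, positive measure. Its Fourier transform $\mu(\omega)$ is

- $\pi\omega/\sinh(\pi\omega/2)$ for tanh;
- $\pi\omega/\sinh(\pi\omega)$ for sigmoid and softplus;
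- $1-\alpha$ for the piecewise linear activations.

In every case $\mu$ is bounded, continuous and strictly positive.

### E.1 The two layers

**Lemma E.1 (Decoder).** *Fix a real trigonometric polynomial $T$ on $\mathbb R^r$, and a number $\tau\ge2$ that is at least twice the norm of each of its frequencies. Let $B\ge\lambda^3$ and $\sigma=\lambda^3/B$. Let $(a,b)$ be uniform on $[-1,1]^r\times[-B,B]$. For $\lambda\ge1$ there is a weight $w$ with $|w|\le C_{T,\tau}\lambda^{3r+3}$ such that $g(z)=\mathbb E[w\varphi(a\cdot z+b)]$ satisfies $|g|\le C_{T,\tau}$ and*

$$\sup_{|z|\le\lambda^2}|g(\tau z/\sigma)-T(z)|\to0\qquad(\lambda\to\infty),$$

*uniformly in $B$.*

*Proof.* Put $h(b)=e^{-\mathrm i\sigma b}\chi(b/B)/\mu(\sigma)$. Since $1/B\le\sigma\le1$, we have $B|h^{(j_0)}|\le C\lambda^3$. Integration by parts gives

$$e(t):=(-1)^{j_0}\int h^{(j_0)}(b)\varphi(t+b)\,db=\frac{e^{\mathrm i\sigma t}}{\mu(\sigma)}\int e^{-\mathrm i\sigma v}\chi\Big(\frac{v-t}B\Big)\varphi^{(j_0)}(dv).$$

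Thus $|e|\le C$ everywhere, and $e(t)-e^{\mathrm i\sigma t}\to0$ uniformly on $|t|\le B/4$.

For a frequency $\zeta$ of $T$, let $R_\zeta\subset[-1,1]^r$ be the cube of side $\lambda^{-3}$ centered at $\zeta/\tau$. The weight

$$2B(-1)^{j_0}h^{(j_0)}(b)\,(2\lambda^3)^r\,\mathbf 1_{R_\zeta}(a)$$

produces the average of $e(a\cdot z)$ over $a\in R_\zeta$. For $a\in R_\zeta$ and $|z|\le\lambda^2$ we have $\tau a\cdot z=\zeta\cdot z+O(1/\lambda)$. For large $\lambda$ we also have $|\tau a\cdot z/\sigma|\le B/4$. Sum these weights with the coefficients of $T$ and take the real part. ∎

**Lemma E.2 (Encoder).** *Let $K\ge j_0$ with $K-j_0$ even. Let $h\in C^K$ be real, even and supported in $[-1/2,1/2]$. Define*

$$\kappa(\rho)=\int\omega^{K-j_0}\,\hat h(\omega)\,\mu(\omega)\,e^{-\rho\omega^2/2}\,d\omega.$$

*For each polynomial map $p(u)=\sum_{|\beta|\le K}p_\beta u^\beta$ there is a first-layer weight $w$ such that, for $x\ne0$,*

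$$\mathbb E[w\varphi(a\cdot x+b)]=\kappa(|x|^2/d)\,p(u),$$

*and*

$$\mathbb E[|w|^2(1+|a|^2)]^{1/2}\le(CKd)^{K/2}\max_{j\le K}\|h^{(j)}\|_\infty\sum_\beta|p_\beta|.$$

*Proof.* Let $\Phi=h*\varphi$. Let $\mathrm{He}_\beta$ be the monic Hermite polynomials in the first $s$ coordinates, and set

$$w_0=2\sum_\beta p_\beta\,d^{|\beta|/2}\,\mathrm{He}_\beta(\sqrt d\,a)\,(-1)^{K-|\beta|}h^{(K-|\beta|)}(b).$$

Integrating first in $b$, and then by parts in $a$, gives

$$\mathbb E[w_0\varphi(a\cdot x+b)]=\sum_\beta p_\beta d^{|\beta|/2}\,\mathbb E\big[\mathrm{He}_\beta(\sqrt d\,a)\Phi^{(K-|\beta|)}(a\cdot x)\big]=p(u)\,\mathbb E\,\Phi^{(K)}(a\cdot x).$$

We have $\Phi^{(K)}=h^{(K-j_0)}*\varphi^{(j_0)}$ and $a\cdot x\sim N(0,|x|^2/d)$. By Parseval's identity, the last expectation equals $(-1)^{(K-j_0)/2}\kappa(|x|^2/d)/(2\pi)$. Rescale $w_0$ accordingly.

The norm bound follows from the Cauchy–Schwarz inequality and the hypercontractive estimate $\|\mathrm{He}_\beta\|_{L^4}\le3^{|\beta|/2}\sqrt{\beta!}$. ∎

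### E.2 Assembling the network

It suffices to treat $B=\lambda^3$, so that $\sigma=1$. For a piecewise linear activation, homogeneity then gives the case $B=1$: divide the encoder by $\lambda^3$ and multiply the decoder weights by $\lambda^3$.

All limits below are as $\lambda\to\infty$, uniformly over the allowed $d$. Write $\rho=|X|^2/d$. Then $\rho-1=O_{\mathbb P}(d^{-1/2})$.

**Part (a), infinite width.** Choose $V$ attaining (2), and $U\in\mathbb R^{s\times r}$ such that $UU^\top$ is the orthogonal projection onto $V$. Define

$$T(z)=\sum_{\zeta\in\Xi\cap V}\hat\psi_\zeta e^{\mathrm i(U^\top\zeta)\cdot z}.$$

Since $\mathbb Ee^{\mathrm i\lambda(\zeta-\zeta')\cdot u}\to0$ for $\zeta\ne\zeta'$,

$$\mathbb E\big(T(\lambda U^\top u)-y_\lambda\big)^2\to\mathcal E_r.\tag{9}$$

Take $K=j_0$. Fix a nonzero, smooth, even $h_0$ supported in $[-1/2,1/2]$ with $\hat h_0\ge0$. Choose $h\in\operatorname{span}(h_0,h_0'',h_0^{(4)})$ such that

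$$\kappa(1)=1,\qquad\kappa'(1)=\kappa''(1)=0.$$

This linear system is solvable. Up to nonzero row and column factors, its matrix is the Gram matrix of $1,\omega^2,\omega^4$ for the positive measure $\hat h_0\mu e^{-\omega^2/2}d\omega$. As $\kappa'''$ is bounded on $[0,\infty)$, we obtain $|\kappa(\rho)-1|\le C|\rho-1|^3$.

Lemma E.2 provides the encoder $f=\tau\kappa(\rho)\lambda U^\top u$. Because $\lambda\le d$,

$$f/\tau-\lambda U^\top u=O_{\mathbb P}(\lambda d^{-3/2})\to0.$$

Let $g$ be the decoder of Lemma E.1. Then $g\circ f-T(\lambda U^\top u)$ is bounded and tends to zero in probability, hence in $L^2$. By (9), the loss tends to $\mathcal E_r$. The weight bounds in both lemmas are at most $d^C$.

**Part (b), infinite width.** Choose $\delta>0$ such that $|\sin(\delta t)/\delta-t|^2\le\varepsilon/4$ on $[-A,A]$. Apply Lemma E.1 to $T(z)=\sin(\delta z_1)/\delta$, obtaining a decoder with $|g|\le C_1$. Choose $R\ge1$ such that $(C_1+A)^2\,\mathbb P(|u|>R)\le\varepsilon/4$.

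Let $K$ be the least integer of the parity of $j_0$ that is at least $2eR\lambda\max(1,\max_\Xi|\zeta|)$. The degree-$K$ Taylor polynomial $p$ of $\psi(\lambda u)$ satisfies

$$\sup_{|u|\le R}|p(u)-\psi(\lambda u)|\le A2^{-K},\qquad\sum_\beta|p_\beta|\le Ae^{C\lambda}.$$

Let $h$ be the convolution of $2K+2$ uniform densities on $[-\frac1{4K+4},\frac1{4K+4}]$. It meets the requirements of Lemma E.2, and $\|h^{(j)}\|_\infty\le(4K+4)^{j+1}$ for $j\le K$. Also $0\le\hat h\le1$, and $\hat h\ge\cos1$ on $[-2,2]$. Consequently

$$c\le\kappa\le(CK)^K\qquad\text{on }[1/2,2],$$

where the lower bound comes from integrating over $\omega\in[1,2]$.

The function $\kappa$ is the Laplace transform of a positive measure, so $\log\kappa$ is convex. It is therefore $CK\log K$-Lipschitz on $[3/4,5/4]$. Since $K\le C\lambda$ and $d\ge\lambda^3$, we conclude that $\kappa(\rho)/\kappa(1)\to1$ in probability.

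By Lemma E.2, we can take the first channel to be $\tau\kappa(\rho)p(u)/\kappa(1)$ and the other channels to be zero. Splitting according to $|u|\le R$ gives $\limsup\mathscr L(g\circ f)\le\varepsilon/2$. The weight bounds are at most $d^{C\lambda}$.

**Size and finite width.** Let $\Lambda\ge1$ bound $\mathbb E[|w_1|^2(1+|a|^2)]$, $\sup|w_2|$ and $B$. We may take $\Lambda=d^C$ in (a) and $\Lambda=d^{C\lambda}$ in (b). Since $\operatorname{Lip}(g)\le C\Lambda$, the mean-field sizes are as claimed.

Evaluate $w_1$ and $w_2$ at the sampled features to obtain finite layers $\tilde f$ and $\tilde g$. By independence,

$$\mathbb E|\tilde f(X)-f(X)|^2\le\frac{C\Lambda}{n_1},\qquad\mathbb E|\tilde f(X)|^2\le C\Lambda,\qquad\mathbb E|\tilde g(z)-g(z)|^2\le\frac{C\Lambda^2(\Lambda^2+|z|^2)}{n_2}.$$

It follows that

$$\mathbb E|\tilde g(\tilde f(X))-g(f(X))|^2\le\frac{C\Lambda^4}{\min(n_1,n_2)}.$$

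For $n_1,n_2\ge\Lambda^5$, Markov's inequality over the features completes the proof. ∎

## F Proof of Theorem 3.1 (Training)

The frozen directions, tanh and its derivatives are all bounded. Hence $\nabla\mathscr L$ is Lipschitz on bounded sets, and the flow is locally unique. The identity $\frac d{dt}\mathscr L=-\|\dot W\|^2$ gives

$$\|W(t)-W(0)\|\le\sqrt{t\,\mathscr L(W(0))}.\tag{10}$$

In particular, the flow exists for all time.

**Part (a).** We have $\mathscr L(W(0))\le(2\lambda^\nu+A)^2$. Each layer $\ell\ge2$ has Lipschitz constant at most $\sqrt r\,\|w_\ell\|$. By (10), the size at time $t$ satisfies

$$M(t)\le\big(C\lambda^\nu(1+\sqrt t)\big)^L.\tag{11}$$

Choose $R$ with $8A^2\,\mathbb P(X\notin[-R,R]^d)\le\varepsilon/3$. The function $f-c_1$ is holomorphic on $\{\max_i|\operatorname{Im}x_i|\le1/d\}$ and bounded there by $2\|w_1\|$. Truncating its Chebyshev expansion (Bernstein's theorem) gives a polynomial of degree at most $k$ within $C_R\|w_1\|e^{-c_Rk}$ of $f$ on $[-R,R]^d$.

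By (4) and Proposition B.2,

$$\mathscr L(W(t))\ge\mathcal E_r-Ck/\lambda-4AC_RM(t)e^{-c_Rk}-\varepsilon/3.$$

Take $k=\lfloor\varepsilon\lambda/(3C)\rfloor$. By (11), for small $c$ the term containing $M(t)$ tends to zero uniformly over $t\le e^{c\lambda}$. This proves (a).

**Part (b).** The network depends on $w_\ell$ only through $\bar w_\ell=\mathbb E[w_\ell\mid a,b]$, and the gradient at a neuron depends only on its features $(a,b)$. Thus $(\bar w_\ell,c_\ell)_\ell$ also solves the gradient flow. Initially, each $\bar w_\ell$ is a constant vector with equal entries.

For an $r\times r$ permutation matrix $P$, consider the transformation

$$\big(\bar w_1,\ c_1,\ \bar w_2(a,b)\big)\longmapsto\big(P\bar w_1,\ Pc_1,\ \bar w_2(P^\top a,b)\big),$$

with all other parameters unchanged. It is a linear isometry, it preserves the network function, and it fixes the initial point. By uniqueness it fixes the entire trajectory.

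All coordinates of $f$ therefore coincide at all times. The network factors through a scalar encoder, with size still bounded by (11). The argument of (a) now applies with $\mathcal E_1$ in place of $\mathcal E_r$.

**Part (c).** Take $U$ and $T$ as in (9), choosing $V=\mathbb R^d$ and a fixed $U$ if $r\ge d$. Put $\tau=2\max(1,\max_\Xi|\zeta|)$. Here $\sigma=\lambda^{-3r-5}$. Lemma E.1 gives a decoder $g^*$ whose weight satisfies $\|w^*\|\le C\lambda^{3r+3}$.

For $\delta=\lambda^{-2}$, Taylor's theorem gives

$$\mathbb E\big[a\,\mathbf 1_{\{|a|_\infty\le\delta\}}\tanh(a\cdot x+b)\big]=\tfrac13\delta^{d+2}\big(\tanh(1)\,x+O(\delta|x|^2)\big).$$

A suitable multiple of $U^\top a\,\mathbf 1_{\{|a|_\infty\le\delta\}}$, of norm at most $\lambda^C$, therefore yields an encoder $f_0$ with

$$\sigma f_0(x)/\tau=\lambda U^\top x+O(|x|^2/\lambda).$$

Use it as $w_1(0)$ and set all other parameters to zero. Then $\mathscr L(W(0))\le A^2$.

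Let $t_*=\lambda^{6r+8}$. By (10), for $t\le t_*$ the encoder $f_t$ satisfies

$$\sigma\sup_x|f_t(x)-f_0(x)|\le2A\sigma\sqrt{t_*}=2A/\lambda.$$

Lemma E.1 and (9) now give $\sup_{t\le t_*}\mathscr L(g^*\circ f_t)\le\mathcal E_r+o(1)$.

The loss is convex in the last-layer parameters $\theta=(w_2,c_2)$. With $\theta^*=(w^*,0)$, this implies

$$\frac d{dt}\,\tfrac12\|\theta(t)-\theta^*\|^2\le\mathscr L(g^*\circ f_t)-\mathscr L(W(t)).$$

Integrate over $[0,t_*]$ and use that the loss is nonincreasing. For all $t\ge t_*$,

$$\mathscr L(W(t))\le\mathcal E_r+o(1)+\frac{\|w^*\|^2}{2t_*}=\mathcal E_r+o(1).\qquad∎$$
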